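# ADAPTIVE OPTIMIZATION WITH A D-OPTIMUM PENALTY: INCONSISTENCY UNDER WEAKLY DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

We consider the sequential rule of Pronzato (2000), in which each design point maximizes the estimated worth plus $\alpha_k$ times the variance function of the current design. Its convergence is known for martingale difference errors. We show that this condition is necessary among stationary, geometrically ergodic errors with finite variance and bounded conditional densities. For every such centered sequence that is not a martingale difference sequence, we construct a problem in which, almost surely, the least squares estimator stays away from the true parameter and the worth stays away from its maximum. One problem serves for all weights that increase to infinity with increments below a given bound, so the failure occurs even under persistent excitation. For the sublinear weights of the original theorem, both convergence properties are recovered by using a delayed estimate. Under more specific conditions, the limit of the estimator is computed in two self-tuning optimizers.

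*AMS subject classifications.* Primary 62F12, 62L05; secondary 62M10, 93C40.

*Key words and phrases.* Adaptive control, dependent errors, D-optimum design, least squares, Lindley recursion, sequential design.

## 1. Introduction

We consider the maximization over $\mathbf x\in\mathscr X$ of a worth $\eta(\bar\theta,\mathbf x)$, when $\bar\theta\in\Theta\subset\mathbb R^p$ must be learned from observations
$$y_k=\mathbf f^\top(\mathbf x_k)\bar\theta+\varepsilon_k .$$
Let $\hat\theta^k$ be the least squares (LS) estimator on $\Theta$, and let $\mathbf M_k=\sum_{i\le k}\mathbf f(\mathbf x_i)\mathbf f^\top(\mathbf x_i)$. Pronzato (2000) studied the rule
$$\mathbf x_{k+1}=\arg\max_{\mathbf x\in\mathscr X}\ \eta(\hat\theta^k,\mathbf x)+\alpha_k\,\mathbf f^\top(\mathbf x)\mathbf M_k^{-1}\mathbf f(\mathbf x),\qquad k\ge K_0, \tag{1.1}$$
for martingale difference errors whose conditional variances are almost surely bounded. His Theorem 3.2 assumes that
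$$(\alpha_k/k)\log\alpha_k\searrow\quad\text{and}\quad \alpha_k/(\log k)^{1+\delta}\nearrow\infty\ \text{ for some }\delta>0. \tag{1.2}$$
It concludes that $\hat\theta^k$ is strongly consistent and that
$$\frac1N\sum_{k=1}^N\eta(\bar\theta,\mathbf x_k)\to\max_{\mathbf x\in\mathscr X}\eta(\bar\theta,\mathbf x)\quad\text{almost surely.} \tag{1.3}$$
His Theorem 3.1 concerns $\alpha_k=\alpha k$. The estimator is again strongly consistent, and the empirical design measure $\xi_k$ asymptotically maximizes
$$H(\xi)=\int\eta(\bar\theta,\cdot)\,d\xi+\alpha\log\det\int\mathbf f\mathbf f^\top d\xi .$$
Later work on rules of this type treats nonlinear models, but keeps the errors independent or martingale differences; see Pronzato (2010) and Freise, Gaffke and Schwabe (2021).

Successive measurements on a running process are seldom free of serial dependence, so we ask how far the assumption on the errors can be relaxed. There are reasons to expect that short-range dependence does no harm. It is harmless for nonrandom designs [Chen, Lai and Wei (1981)]. The familiar bias of LS in closed loop [Forssell and Ljung (1999)] arises when the regressors contain recent outputs, whereas the model here is static. One can of course create a bias by choosing $\mathbf x_{k+1}$ as a function of a forecast of $\varepsilon_{k+1}$. But (1.1) sees the observations only through $\hat\theta^k$, on which the last of them has an effect of order $1/k$ when $\alpha_k=\alpha k$.

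We show that, within a standard class of weakly dependent errors, no relaxation is possible. The variance function keeps several design points almost tied in (1.1), and the margins between them are as small as the effect of one observation. The rule therefore responds to the latest *increments* of the estimator, however accurate the estimator has become. A suitable problem turns this response into a detector of any predictable component in the errors.

The closest earlier work that we know comes from the bandit literature. Grünewälder and Khaleghi (2019) show that sampling a mixing sequence at data-dependent times can change its distribution, and they sample in batches to control this effect. Abélès, Clerico, Flynn and Neu (2025) use delays to obtain regret bounds for a linear bandit with mixing noise. These papers design procedures that withstand dependence. Our main result is a converse for a given procedure, and it applies to every departure from the martingale property within the class, including those that leave the errors uncorrelated.

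Section 2 states this converse. Section 3 shows that delaying the estimate restores consistency and (1.3). Section 4 gives the exact asymptotic bias in two self-tuning optimizers, and Section 5 lists some open questions. The proofs are collected in Section 6.

A *problem* consists of compact sets $\mathscr X\subset\mathbb R^q$ and $\Theta$, continuous functions $\mathbf f$ and $\eta$, and nonrandom points $\mathbf x_1,\dots,\mathbf x_{K_0}$ such that $\mathbf M_{K_0}$ is positive definite. With $\bar\theta\in\Theta$, these are assumptions A1–A4 of Pronzato (2000). The weights are positive and nonrandom. Ties are resolved by taking the lexicographically smallest solution. The symbols $\nearrow$ and $\searrow$ indicate weak monotonicity, and $C$ denotes a finite nonrandom constant that may change from line to line. We use the following assumptions, some consequences of which are given in the Appendix.

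**E1.** The errors $\varepsilon_k=\psi(\zeta_k)$ have mean zero, where $\{\zeta_k\}_{k\in\mathbb Z}$ is a stationary Markov chain with kernel $P$ and marginal law $\pi$. There are a $\pi$-integrable function $V\ge\max(1,\psi^2)$ and $\rho\in(0,1)$ such that, for all $g\ge0$ and all measurable $h$ with $|h|\le V$,
$$P^gV\le\rho^gV+C,\qquad |P^gh-\pi h|\le C\rho^gV .$$
We write $V_k=V(\zeta_k)$ and $\mathscr F_k=\sigma(\zeta_i,\ i\le k)$.

**E2.** Given $\mathscr F_{k-1}$, the error $\varepsilon_k$ has a density bounded by $C$.

E1 is the usual form of geometric ergodicity; see Meyn and Tweedie (1993), Chapter 16. Both assumptions hold for nondegenerate stationary Gaussian ARMA processes. They also hold for $\varepsilon_k=w_k+\chi(w_{k-1},\dots,w_{k-r})$, when the $w_k$ are i.i.d. and bounded with a bounded density, $\chi$ is bounded and $E\varepsilon_k=0$.

## 2. Necessity of the martingale difference condition

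The condition in question is
$$E\{\varepsilon_{k+1}\mid\varepsilon_1,\dots,\varepsilon_k\}=0\quad\text{almost surely, for every }k. \tag{2.1}$$

**THEOREM 2.1.** *Assume that E1–E2 hold and that (2.1) fails, and let $\bar\alpha>0$. There exist a problem, a nonempty open set $\mathscr U\subset\Theta$ and $\beta>0$ with the following properties.*

*(i) $\mathscr X$ is a polytope, $\mathbf f$ is linear, and $\eta$ is linear in $\mathbf x$ and affine in $\theta$. For $\bar\theta\in\mathscr U$, the maximizer $\mathbf x^*$ of $\eta(\bar\theta,\cdot)$ is unique.*

*(ii) Let $\bar\theta\in\mathscr U$, and let $\alpha_k\nearrow\infty$ with $\alpha_{k+1}-\alpha_k\le\bar\alpha$ for all large $k$. Then, almost surely, the rule (1.1) gives*
$$\|\hat\theta^k-\bar\theta\|\ge\beta\quad\text{and}\quad\eta(\bar\theta,\mathbf x_k)\le\eta(\bar\theta,\mathbf x^*)-\beta\qquad\text{for all large }k.$$

*(iii) If $\bar\theta\in\mathscr U$ and $\alpha_k=\alpha k$ with $\alpha\le\bar\alpha$, then $\limsup H(\xi_k)\le\max_\xi H(\xi)-\beta$ almost surely.*

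In case (iii), the smallest eigenvalue of $\mathbf M_k$ grows linearly; see Lemma 4. The eigenvalue condition of Lai and Wei (1982) thus holds with a wide margin, and the failure is not due to insufficient excitation.

**COROLLARY 2.2.** *Assume E1–E2, and suppose that $\operatorname{var}(\varepsilon_{k+1}\mid\varepsilon_1,\dots,\varepsilon_k)\le C$, as is the case for bounded or Gaussian errors. Fix weights satisfying (1.2). For the rule (1.1), the following statements are equivalent:*

*(a) the errors satisfy (2.1);*

*(b) $\hat\theta^k$ is strongly consistent for every problem and every $\bar\theta\in\Theta$;*

*(c) (1.3) holds for every problem and every $\bar\theta\in\Theta$.*

PROOF. Theorem 3.2 of Pronzato (2000), with the filtration generated by the errors, shows that (a) implies (b) and (c). Under (1.2) we have $\alpha_{k+1}-\alpha_k\le\alpha_k/k$ for large $k$, and $\alpha_k/k\to0$. Theorem 2.1 therefore gives both converses. □

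For instance, let $\varepsilon_k=w_k+\phi w_{k-1}w_{k-2}$, with the $w_k$ i.i.d. uniform on $[-1,1]$. These errors are bounded, uncorrelated and independent beyond lag two. Since $E\{\varepsilon_1\varepsilon_2\varepsilon_3\}=\phi/9$, statements (b) and (c) are false for every $\phi\neq0$.

## 3. Delayed estimates

The failure comes from the immediate use of the newest observations. Consider instead
$$\mathbf x_{k+1}=\arg\max_{\mathbf x\in\mathscr X}\ \eta(\hat\theta^{\ell(k)},\mathbf x)+\alpha_k\,\mathbf f^\top(\mathbf x)\mathbf M_k^{-1}\mathbf f(\mathbf x), \tag{3.1}$$
where the integers $\ell(k)\le k$ are nonrandom. When $\ell(k)<K_0$, the estimate is replaced by a fixed point of $\Theta$. The design matrix is not delayed.

**THEOREM 3.1.** *Assume E1. Let $\ell(k)\nearrow\infty$ with $[k-\ell(k)]/\log k\to\infty$. Suppose that $\alpha_k\nearrow$ and $\alpha_k/k\searrow$ for large $k$, and that $\alpha_k/(\log k)^{1+\delta}\to\infty$ for some $\delta>0$. Then, for every problem and every $\bar\theta\in\Theta$, the rule (3.1) gives*
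$$\|\hat\theta^k-\bar\theta\|^2=O\big((\log k)^{1+\delta}/\alpha_k\big)\quad\text{almost surely.}$$
*If also $\alpha_k/k\to0$, then (1.3) holds.*

A delay of about $(\log k)^2$ steps thus covers all the weights (1.2), and requires no knowledge of the law of the errors.

## 4. Examples

The problem in Theorem 2.1 is built to suit the errors. We now consider two fixed problems with $\eta(\theta,x)=\mathbf f^\top(x)\theta$ on $\mathscr X=[0,1]$. In both, the optimum is $x^*=0$, and the rule uses only the points $0$ and $1$.

*A line through the origin.* Take $f(x)=x$, $K_0=1$, $x_1=1$ and $\bar\theta=-\Delta<0$. Define
$$S_j=\sum_{i=1}^j(\varepsilon_i-\Delta),\qquad\tau=\min\{j\ge1:S_j\le0\}.$$

**THEOREM 4.1.** *Assume E1–E2, $\alpha_k\nearrow\infty$ and $\alpha_{k+1}-\alpha_k\to0$. There is a constant $R$, depending only on the errors, such that if $\Theta$ is an interval containing $[\bar\theta-R,\bar\theta+R]$, the rule (1.1) gives*
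$$\hat\theta^k\to\theta^\circ=\bar\theta+\frac{E\{\varepsilon_1+\dots+\varepsilon_\tau\}}{E\tau}\quad\text{almost surely,}$$
*both expectations being finite. If the errors form a Gaussian process that is not white, then for all large $\Delta$ the bias $\theta^\circ-\bar\theta$ is nonzero. It then has the sign of the first nonzero autocovariance at a positive lag.*

The limit does not depend on the weights, and consistency amounts to Wald's identity for $\tau$. For Gaussian errors $\varepsilon_k=\phi\varepsilon_{k-1}+w_k$ with $0<|\phi|<1$, we have
$$(1-\phi)\sum_{i\le\tau}\varepsilon_i=\sum_{i\le\tau}w_i+\phi(\varepsilon_0-\varepsilon_\tau),\qquad\text{hence}\qquad \theta^\circ-\bar\theta=-\frac{\phi}{1-\phi}\,\frac{E\varepsilon_\tau}{E\tau}.$$
Since $\varepsilon_\tau\le\min(\varepsilon_1,\Delta)$, we have $E\varepsilon_\tau<0$. The estimator is therefore inconsistent for every such $\phi$ and every $\Delta>0$.

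*A line with an intercept.* The bias above comes from runs of consecutive observations at $x=1$. The next example has no such runs. Take $\mathbf f(x)=(1-x,x)^\top$, $\theta=(\theta_0,\theta_1)^\top$, $K_0=2$, $x_1=0$, $x_2=1$ and $\Theta\supset\bar\theta+[-2,2]^2$. Put $\Delta=\bar\theta_0-\bar\theta_1$.

**THEOREM 4.2.** *Let $\varepsilon_k=w_k+\phi w_{k-1}$, with $|\phi|<1$ and the $w_k$ i.i.d. uniform on $[-1,1]$. Let $\alpha_k=k^a$ with $0<a<1$, and let $\Delta>4+4/a$. Under (1.1), almost surely, the intervals between successive visits to $x=1$ tend to infinity, and*
$$\hat\theta_0^k\to\bar\theta_0,\qquad \hat\theta_0^k-\hat\theta_1^k\to\frac12\Big(\Delta+\sqrt{\Delta^2+4\phi/(3a)}\Big).$$

Thus an average of increasingly distant terms of a 1-dependent, centered sequence has a nonzero limit when $\phi\ne0$. This is a form of the inspection paradox. A low observation at $x=0$ is more likely than a high one to trigger a visit to $x=1$, and the next error is correlated with it.

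## 5. Conclusions and further developments

Under E1–E2, the martingale difference assumption in the convergence theorems for (1.1) cannot be weakened, whichever of their weights are used. A delay in the estimate removes the need for it in the case of consistency and (1.3).

Several questions remain. In Theorem 2.1 the number of parameters depends on the errors, and the worth differs from the observed response. We do not know whether (2.1) is necessary for non-Gaussian errors when one requires $\eta=\mathbf f^\top\theta$. Our proofs do not cover discrete errors, nor the quadratic response on an interval simulated by Pronzato (2000). The shortest sufficient delay in (3.1) is also unknown.

## 6. Proofs

For a real sequence, write $\langle u_n\rangle=\limsup_N N^{-1}|\sum_{n\le N}u_n|$. For a set $\mathscr N$ of integers, $\langle\mathscr N\rangle$ is its upper density.

**LEMMA 1.** *Assume E1–E2. Let $t_0<t_1<\cdots$ be finite stopping times, with $t_0$ constant. Put $\mathscr G_n=\mathscr F_{t_n}$ and $e_n=\varepsilon_{t_n}$, and suppose that $t_n$ is $\mathscr G_{n-1}$-measurable. The following hold almost surely, with constants that depend only on the errors and, in (iii), on $K$.*

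*(i) $e_n=o(n)$, and $\langle|e_n|1\{n\in\mathscr N\}\rangle\le C_0\langle\mathscr N\rangle^{1/3}$ for all sets $\mathscr N$.*

*(ii) If $J_n$ is a $\mathscr G_{n-1}$-measurable interval of length at most $l$, then $\langle1\{e_n\in J_n\}\rangle\le Cl$.*

*(iii) Let $h_n$ be a $\mathscr G_{n-1}$-measurable random function on $\mathbb R^K$, with $|h_n(\mathbf u)|\le1+\|\mathbf u\|$, which vanishes unless $t_n-t_{n-1}\ge g$. Let $\bar h_n$ be its integral under the law of $(\varepsilon_1,\dots,\varepsilon_K)$. Then*
$$\langle h_n(\varepsilon_{t_n},\dots,\varepsilon_{t_n+K-1})-\bar h_n\rangle\le C_K\rho^{g/2}.$$

*(iv) $\langle|\varepsilon_{t_n}+\dots+\varepsilon_{t_n+K-1}|\rangle\le CK^{1/2}$.*

PROOF. Averages of martingale differences bounded in $L^r$, $r>1$, tend to zero almost surely [Hall and Heyde (1980), Theorem 2.18]. Applying this to each residue class modulo $K$, we get
$$\langle X_n-E\{X_n\mid\mathscr G_{n-1}\}\rangle=0 \tag{6.1}$$
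whenever $X_n$ is $\mathscr G_{n+K-1}$-measurable and bounded in $L^r$.

Given $\mathscr G_{n-1}$, the law of $\zeta_{t_n}$ is $P^{t_n-t_{n-1}}(\zeta_{t_{n-1}},\cdot)$. Hence $E\{V_{t_n}\mid\mathscr G_{n-1}\}\le\rho V_{t_{n-1}}+C$, and $EV_{t_n}$ is bounded. By Jensen's inequality,
$$E\{V_{t_n}^{3/4}\mid\mathscr G_{n-1}\}\le\rho^{3/4}V_{t_{n-1}}^{3/4}+C .$$
Summing and using (6.1) with $r=4/3$ gives $\langle V_{t_n}^{3/4}\rangle\le C$. Since $|e_n|^{3/2}\le V_{t_n}^{3/4}$, we have $e_n=O(n^{2/3})$, and Hölder's inequality gives the rest of (i).

The variables in (ii)–(iv) are bounded in $L^2$. They are $\mathscr G_{n+K-1}$-measurable because $t_{n+K-1}\ge t_n+K-1$. By (6.1), it suffices to bound their conditional means given $\mathscr G_{n-1}$.

For (ii), E2 gives the bound $Cl$. For (iii), with $h_n$ held fixed, the conditional mean of $h_n(\varepsilon_0,\dots,\varepsilon_{K-1})$ given $\zeta_0$ is at most $C_KV_0^{1/2}$ in modulus, and its $\pi$-integral is $\bar h_n$. Then (A.1) gives the bound $C_K\rho^{g/2}V_{t_{n-1}}^{1/2}$. For (iv), (A.3) gives the bound $CK^{1/2}V_{t_{n-1}}^{1/2}$. Finally, $\langle V_{t_n}^{1/2}\rangle\le C$. □

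The next lemma gives a perturbed form of the queueing recursion of Lindley (1952).

**LEMMA 2.** *Let $a_k\nearrow\infty$. Given $t_0$ and real numbers $A_n$, define*
$$t_n=1+\min\{k\ge t_{n-1}:a_k>A_{n-1}\},\qquad Q_n=a_{t_n}-A_n .$$
*Then $t_n=t_{n-1}+1$ if and only if $Q_{n-1}>0$. If $a_{k+1}-a_k\le\omega$ for $k\ge t_{n-1}$, then $t_n-t_{n-1}\ge-Q_{n-1}/\omega$ and*
$$Q_n=Q_{n-1}^++A_{n-1}-A_n+\iota_n,\qquad0\le\iota_n\le2\omega. \tag{6.2}$$

PROOF. The first claim is immediate from the definitions, and $\iota_n=a_{t_n}-\max(a_{t_{n-1}},A_{n-1})$. If $Q_{n-1}>0$, this is a single increment of $a_k$. Otherwise $a_{t_n-2}\le A_{n-1}<a_{t_n-1}$, which gives the bounds on both $\iota_n$ and $t_n-t_{n-1}$. □

**LEMMA 3.** *Assume E1–E2, and let $m\ge1$ be the smallest $k$ at which (2.1) fails. There exist $\kappa_i\ne0$ and $\nu_i>0$, $i\le m$, such that, with $T_j(\mathbf u)=\sum_{i\le j}(\kappa_iu_i-\nu_i)$,*
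$$b=E\big\{\varepsilon_{m+1}\,1\{T_j(\varepsilon_1,\dots,\varepsilon_m)>0\text{ for all }j\le m\}\big\}\neq0 .$$

PROOF. The signed measure $\mathscr D\mapsto E\{\varepsilon_{m+1}1\{(\varepsilon_1,\dots,\varepsilon_m)\in\mathscr D\}\}$ is nonzero and absolutely continuous. Its restriction to some open orthant $\{\sigma_iu_i>0,\ i\le m\}$, $\sigma_i=\pm1$, is therefore nonzero.

The sets $\{\sigma_iu_i>v_i,\ i\le m\}$, with all $v_i>0$, are closed under intersection. They generate the Borel sets of the orthant, and a sequence of them increases to it. So one of them has nonzero measure. For that set, take $\kappa_i=\sigma_iL^i$ and $\nu_i=v_iL^i$. As $L\to\infty$, $L^{-j}T_j(\mathbf u)\to\sigma_ju_j-v_j$. By dominated convergence, $b$ tends to the measure of the chosen set, so $b\ne0$ for large $L$. □

**PROOF OF THEOREM 2.1.** Part (a) constructs the problem and part (b) reduces the rule to (6.2). Part (c) shows that few decisions are marginal. Parts (d) and (e) compute the bias.

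(a) Take $m,\kappa_i,\nu_i,b$ from Lemma 3. Set
$$p=m+1,\quad\beta=|b|/8,\quad\mathscr U=(-\beta,\beta)^p,\quad R=pC_0+\beta+1,\quad\Theta=[-R,R]^p .$$
A design point is $\mathbf x=(\mathbf s,z)$, where $z\in[-1,1]$ and $\mathbf s$ lies in the simplex $\{\mathbf s\in\mathbb R^p:s_j\ge0,\ \sum s_j\le1\}$. For a small $\lambda>0$, let $G=\bar\alpha/\lambda^4$ and
$$\mathbf f(\mathbf x)=\mathbf s,\qquad c(\theta)=1-\lambda\sum_{j\le m}\kappa_j\theta_j,\qquad \eta(\theta,\mathbf x)=-G\,c(\theta)\sum_{j\le p}s_j+z(\theta_p-b/2).$$
Define $\mu_j=1/2+\lambda\sum_{i<j}\nu_i$ for $j\le p$, and $\mu_{p+1}=3/2$. We take $\lambda$ small enough that $\mu_p\le1$ and $c\ge1/2$ on $\Theta$. The initial design has $K_0=p$ points. In the $j$th, $z=0$ and $\mathbf s$ is $\mu_j^{1/2}$ times the $j$th unit vector.

For $\bar\theta\in\mathscr U$, the unique maximizer is $\mathbf s=\mathbf 0$, $z=-\operatorname{sgn}b$. This proves (i). In the rest of the proof, $C$ does not depend on $\lambda$, $\bar\theta$ or the weights.

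(b) The criterion in (1.1) is a function of $z$ plus a strictly convex function of $\mathbf s$. Hence $\mathbf s$ is either $\mathbf 0$ or a unit vector, and in the second case we call the step a *probe*. Neither $\mathbf M_k$ nor $\hat\theta^k$ changes between probes.

The matrix $\mathbf M_k$ is diagonal, and a probe uses the coordinate with the smallest diagonal entry. Since $\mu_1<\dots<\mu_p<\mu_1+1$, the coordinates are used cyclically. Probe number $n=rp+j$, with $r\ge0$ and $1\le j\le p$, belongs to *round* $r$. It uses coordinate $j$, whose diagonal entry is then $r+\mu_j$.

Let $t_0=p$, and let $t_n$ be the time of probe $n$. Put $c_n=c(\hat\theta^{t_n})$ and $\vartheta^n=\hat\theta^{t_n}-\bar\theta$. The times $t_n$ are those of Lemma 2, with
$$a_k=\alpha_k/G,\qquad A_{n-1}=(r+\mu_j)c_{n-1},$$
and we may take $\omega=\lambda^4$ for large $n$. They are finite and satisfy the conditions of Lemma 1.

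After round $r$, the error of the unconstrained LS estimator of $\theta_j$ is
$$\Big(\mu_j^{1/2}\varepsilon_j+\sum_{r'\le r}e_{r'p+j}\Big)\Big/(r+1+\mu_j). \tag{6.3}$$
By Lemma 1(i), its modulus has upper limit at most $pC_0$. The unconstrained estimator therefore eventually stays inside $\Theta$, at distance at least $1/2$ from the boundary, and equals $\hat\theta^k$.

For large $n=rp+j$, the LS update is $\vartheta_j^n-\vartheta_j^{n-1}=(e_n-\vartheta_j^{n-1})/(r+1+\mu_j)$. Since $A_n=(r+\mu_{j+1})c_n$, we obtain
$$A_{n-1}-A_n=\lambda\Big[\kappa_j\frac{r+\mu_{j+1}}{r+1+\mu_j}(e_n-\vartheta_j^{n-1})-\nu_jc_{n-1}\Big],\qquad j\le m, \tag{6.4}$$
$$A_{n-1}-A_n=-(3/2-\mu_p)c_{n-1}\le-1/4,\qquad j=p. \tag{6.5}$$

(c) Call $n=rp+j$ *bad* if $j\le m$ and $|Q_n|\le\lambda^2$, or if $j=p$ and $Q_n\ge-\lambda^2$. We claim that the bad indices have upper density at most $C\lambda$.

For large $n$ of the first kind, (6.2) and (6.4) place $e_n$ in a $\mathscr G_{n-1}$-measurable interval of length $C\lambda$. Lemma 1(ii) applies.

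For large $n$ of the second kind, (6.2) and (6.5) give
$$Q_n^+-Q_{n-1}^+\le-1/4+3\lambda^2\le-1/8$$
when $\lambda$ is small. On the other hand, $Q_n^+-Q_{n-1}^+\le C\lambda(1+|e_n|)$ for every large $n$. Summing these inequalities, and using $Q_N^+\ge0$ and Lemma 1(i), proves the claim.

(d) Call probe $n$ *fresh* if $Q_{n-1}<-\lambda^2$. For large $n$, Lemma 2 then gives $t_n-t_{n-1}\ge\lambda^{-2}$.

Fix $j\le p$, and let $n=rp+i$ be fresh, with $i\le j$. While $Q_n,Q_{n+1},\dots$ remain positive, the probes occur at consecutive times. Given $\mathscr G_{n-1}$, the event that $Q_n,\dots,Q_{n+j-i-1}$ are all positive therefore has the form
$$(\varepsilon_{t_n},\dots,\varepsilon_{t_n+j-i-1})\in\mathscr D_n,$$
where $\mathscr D_n$ is $\mathscr G_{n-1}$-measurable. The condition is void when $i=j$. Define
$$h_n(\mathbf u)=u_{j-i+1}\,1\{(u_1,\dots,u_{j-i})\in\mathscr D_n\},\qquad\mathbf u\in\mathbb R^p,$$
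and set $h_n=0$ if $n$ is not fresh or if $i>j$.

In each round at most one of these indicators equals one. Hence the sum of $h_n(\varepsilon_{t_n},\dots,\varepsilon_{t_n+m})$ over round $r$ is either $e_{rp+j}$ or zero.

Suppose that none of $rp,\dots,rp+m$ is bad. Then the first probe of round $r$ is fresh, and each of its other probes is either fresh or has $Q_{n-1}>0$. The last fresh probe with $i\le j$ has indicator one, so the sum equals $e_{rp+j}$. Combining (6.3), part (c) and Lemma 1(i) and (iii), we get
$$\limsup_{r\to\infty}\Big|\vartheta_j^{rp}-\frac1r\sum_{n\le rp}\bar h_n\Big|\le C\lambda^{1/3}+C\rho^{1/(2\lambda^2)}\le C\lambda^{1/3}. \tag{6.6}$$

By the minimality of $m$, $\bar h_n=0$ whenever $j-i<m$. Thus
$$\limsup_n|\vartheta_j^n|\le C\lambda^{1/3},\qquad j\le m. \tag{6.7}$$

(e) Now let $j=p$. Only fresh probes $n=rp+1$ contribute to the sum in (6.6). Consider possible values $\mathbf u$ of $(\varepsilon_{t_n},\dots,\varepsilon_{t_n+m-1})$ with $\|\mathbf u\|\le1/\lambda$. For large $r$, none of them moves the estimator to the boundary of $\Theta$, so (6.4) applies.

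Using (6.2), (6.7) and $|c-1|\le C\lambda$, we obtain, for large $r$ and uniformly in such $\mathbf u$,
$$|Q_{rp+l}/\lambda-T_l(\mathbf u)|\le C\lambda^{1/3},\qquad l\le m,$$
as long as $Q_{rp+1},\dots,Q_{rp+l-1}$ are positive. Writing $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$, we deduce that
$$|\bar h_n-b|\le E\Big\{|\varepsilon_{m+1}|\,1\big\{\|\boldsymbol\varepsilon\|>1/\lambda\ \text{ or }\ \min_{l}|T_l(\boldsymbol\varepsilon)|\le C\lambda^{1/3}\big\}\Big\}.$$
The right-hand side tends to zero with $\lambda$, because each $T_l(\boldsymbol\varepsilon)$ has a density. By part (c), the rounds whose first probe is not fresh have upper density at most $C\lambda$. So (6.6) allows us to fix $\lambda$, depending only on the errors, such that
$$\limsup_k|\hat\theta_p^k-\bar\theta_p-b|<|b|/4\quad\text{almost surely.}$$

For large $k$ we then have $\|\hat\theta^k-\bar\theta\|\ge\beta$, and $\hat\theta_p^k-b/2$ has the sign of $b$. The rule therefore chooses $z=\operatorname{sgn}b$. Reversing this sign would increase the true worth by $2|\bar\theta_p-b/2|\ge\beta$, which proves (ii). The reversal does not change $\mathbf f$, so it would also increase $H(\xi_k)$ by at least $\beta-o(1)$. This proves (iii). □

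The following bound is a variant of Lemma 2 of Pronzato (2000).

**LEMMA 4.** *Suppose that $\alpha_k/k\searrow$ for large $k$. Under (1.1) or (3.1), $\operatorname{trace}\mathbf M_n^{-1}\le C/\alpha_n$ for large $n$.*

PROOF. Put $U_k=\operatorname{trace}\mathbf M_k^{-1}$, $\mathbf f_k=\mathbf f(\mathbf x_k)$ and $v_k=\mathbf f_{k+1}^\top\mathbf M_k^{-1}\mathbf f_{k+1}$. The maximum of $\mathbf f^\top\mathbf M_k^{-1}\mathbf f$ over $\mathscr X$ is at least $\operatorname{trace}(\mathbf M_k^{-1}\mathbf M_{K_0})/K_0$, hence at least $2c_1U_k$ for some $c_1>0$. If $B$ is the oscillation of $\eta$, the rule gives $v_k\ge2c_1U_k-B/\alpha_k$.

If $c_1U_k\le B/\alpha_k$ for some $k\in[n/2,n]$, we are done, since $U_n\le U_k$ and $\alpha_n\le2\alpha_k$. Otherwise $v_k\ge c_1U_k$ throughout this range. As $\mathbf f_k$ and $v_k$ are bounded, there is $c_2>0$ with
$$U_k-U_{k+1}=\frac{\|\mathbf M_k^{-1}\mathbf f_{k+1}\|^2}{1+v_k}\ge c_2U_k^2 .$$
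Then $1/U_{k+1}\ge1/U_k+c_2$, so $U_n\le C/n\le C/\alpha_n$. □

**PROOF OF THEOREM 3.1.** For $k>K_0$, put $d_k=k-\ell(k-1)$. By induction, $\mathbf x_1,\dots,\mathbf x_k$ are $\mathscr F_{k-d_k}$-measurable. Also $\sum_k\rho^{d_k/2}<\infty$. We use the standard decomposition
$$\varepsilon_k=\varepsilon_k'+\sum_{0\le j<d_k}\varepsilon_{k,j},$$
where
$$\varepsilon_k'=E\{\varepsilon_k\mid\mathscr F_{k-d_k}\},\qquad\varepsilon_{k,j}=E\{\varepsilon_k\mid\mathscr F_{k-j}\}-E\{\varepsilon_k\mid\mathscr F_{k-j-1}\}.$$
Write $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^\top\mathbf A\mathbf u$. By (A.2), $\sum_kE\varepsilon_k'^2<\infty$. Since orthogonal projection does not increase length,
$$\Big\|\sum_{K_0<k\le n}\mathbf f_k\varepsilon_k'\Big\|^2_{\mathbf M_n^{-1}}\le\sum_k\varepsilon_k'^2<\infty\quad\text{almost surely.}$$

For each fixed $j$ we use the quadratic form of Lai and Wei (1982). Let $\sum'$ run over the indices $K_0<k\le n$ with $d_k>j$, and define
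$$\mathbf M_{n,j}=\mathbf M_{K_0}+{\sum}'\mathbf f_k\mathbf f_k^\top,\qquad Y_{n,j}=\Big\|{\sum}'\mathbf f_k\varepsilon_{k,j}\Big\|^2_{\mathbf M_{n,j}^{-1}},\qquad q_n=1\{d_n>j\}\,\mathbf f_n^\top\mathbf M_{n,j}^{-1}\mathbf f_n .$$
The variable $Y_{n,j}$ is $\mathscr F_{n-j}$-measurable, and $q_n\in[0,1]$ is $\mathscr F_{n-d_n}$-measurable. Expanding the square gives
$$E\{Y_{n,j}\mid\mathscr F_{n-j-1}\}\le Y_{n-1,j}+E\{q_n\varepsilon_{n,j}^2\mid\mathscr F_{n-j-1}\}. \tag{6.8}$$

Let $L_n=[\log(n+2)]^{1+\delta}$. Since $q_n\le\log(\det\mathbf M_{n,j}/\det\mathbf M_{n-1,j})$, we have $\sum_{k\le n}q_k\le C\log n$. Summation by parts gives $\sum_nq_n/L_n\le C$. For $j<d_n$, (A.2) and E1 give
$$E\{\varepsilon_{n,j}^2\mid\mathscr F_{n-d_n}\}\le C\rho^j+C\rho^{d_n}V_{n-d_n}.$$
Therefore $\sum_nE\{q_n\varepsilon_{n,j}^2\}/L_n\le C\rho^{j/2}$, with $C$ independent of $j$.

Stop $Y_{n,j}/L_n$ when it first exceeds $y$. Then (6.8) yields $\Pr\{\sup_nY_{n,j}/L_n>y\}\le C\rho^{j/2}/y$, and hence
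$$E\sup_n(Y_{n,j}/L_n)^{1/2}\le C\rho^{j/4}.$$
This is summable in $j$. Since $\mathbf M_{n,j}\le\mathbf M_n$, the triangle inequality gives $\|\sum_{k\le n}\mathbf f_k\varepsilon_k\|_{\mathbf M_n^{-1}}=O(L_n^{1/2})$ almost surely.

Comparing the sums of squares at $\hat\theta^n$ and $\bar\theta$ gives
$$\|\hat\theta^n-\bar\theta\|_{\mathbf M_n}\le2\Big\|\sum_{k\le n}\mathbf f_k\varepsilon_k\Big\|_{\mathbf M_n^{-1}}.$$
The stated rate now follows from Lemma 4.

By consistency and the uniform continuity of $\eta$, the loss $\max\eta(\bar\theta,\cdot)-\eta(\bar\theta,\mathbf x_{k+1})$ is at most $\alpha_kv_k+o(1)$. Also $v_k\le C\log(1+v_k)=C\log(\det\mathbf M_{k+1}/\det\mathbf M_k)$. Lemma 4 then gives
$$\sum_{k=n}^{2n-1}\alpha_kv_k\le C\alpha_n\log(Cn/\alpha_n).$$
This is $o(n)$ when $\alpha_n/n\to0$, and (1.3) follows by summing over dyadic blocks. □

**PROOF OF THEOREM 4.1.** Take $R=C_0+1$. By strict convexity $x_k\in\{0,1\}$, and we call the visits to $1$ after time $t_0=1$ probes. Their times are those of Lemma 2, with $a_k=\alpha_k$ and $A_n=-M_{t_n}\hat\theta^{t_n}$. By Lemma 1(i), the constraint $\theta\in\Theta$ is eventually inactive. Then $\hat\theta^k$ is the mean of the observations at $1$, and
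$$Q_n=Q_{n-1}^++e_n-\Delta+\iota_n,\qquad0\le\iota_n\to0. \tag{6.9}$$
A *run* is a maximal set of probes at consecutive times. It ends at its first index with $Q_n\le0$.

(a) *Long runs are negligible.* Let $\omega_L$ be the upper density of the probes that belong to runs longer than $L$, an infinite run being allowed. At most $N/L+1$ such runs meet $\{1,\dots,N\}$. Delete the last probe of each finite one, and truncate at $N$.

By (6.9), the errors in each remaining segment sum to at least $\Delta/2$ times its length. The finitely many early probes alter the total by a bounded amount only. On the other hand, average over the windows of length $K$ inside a segment. Each error then receives a weight in $[0,1]$, equal to one except for the first and last $K$ indices. The sum over the segment is therefore at most
$$\frac1K\sum_{n\text{ in the segment}}|\varepsilon_{t_n}+\dots+\varepsilon_{t_n+K-1}|+\sum_{\text{first and last }K\text{ indices}}|e_n| .$$
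Lemma 1(i) and (iv) give
$$(\Delta/2)(\omega_L-1/L)\le CK^{-1/2}+C_0(2K/L)^{1/3}.$$
Letting $L\to\infty$ and then $K\to\infty$ shows that $\omega_L\to0$.

(b) *Short runs.* Fix $L$, $g\ge2$ and $\lambda>0$. By Lemma 1(ii), the indices within distance $L$ of some $n$ with $|Q_n|\le\lambda$ have upper density at most $CL\lambda$.

Suppose that a run starts at any other large index $n$. Then $t_n-t_{n-1}\ge g$ by Lemma 2, and $\iota_n+\dots+\iota_{n+L-1}\le\lambda$. Compute $\tau$ and $S_\tau$ from $\varepsilon_{t_n},\varepsilon_{t_n+1},\dots$. By (6.9), the run has length at most $L$ exactly when $\tau\le L$. In that case its length is $\tau$ and its observations sum to $S_\tau$.

Apply Lemma 1(iii), after rescaling, to the functions $\tau1\{\tau\le L\}$ and $S_\tau1\{\tau\le L\}$, each multiplied by $1\{t_n-t_{n-1}\ge g\}$. The excluded indices are controlled by Lemma 1(i), applied to the times $t_n+i$ for each $0\le i<L$. Now let $\lambda\to0$ and $g\to\infty$.

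Let $B_N$ be the number of runs that start among the first $N$ probes. We find that those of length at most $L$ contain $B_NE\{\tau;\tau\le L\}+o(N)$ probes, and that their observations sum to $B_NE\{S_\tau;\tau\le L\}+o(N)$.

(c) *The limit.* Let $(q,\theta')$ be a limit point of the bounded sequence $(B_N/N,\hat\theta^{t_N})$. By part (b) and Lemma 1(i),
$$|1-qE\{\tau;\tau\le L\}|\le\omega_L,\qquad|\theta'-qE\{S_\tau;\tau\le L\}|\le\Delta\omega_L+C_0\omega_L^{1/3}.$$
By (A.3), $\tau$ is almost surely finite. Also $S_\tau\le0$. Part (a) and monotone convergence give $q>0$, $qE\tau=1$ and $qES_\tau=\theta'$. Both expectations are thus finite, and $\theta'=ES_\tau/E\tau=\theta^\circ$.

(d) *Gaussian errors.* Normalize the variance to one, and let $\gamma_m$, $m\ge1$, be the first nonzero autocovariance. By E2, $|\gamma_m|<1$. We have
$$E\{\varepsilon_1+\dots+\varepsilon_\tau\}=\sum_{j\ge1}E\{\varepsilon_{j+1};\tau>j\},$$
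where the bounds below justify interchanging sum and expectation.

The terms with $j<m$ vanish, since $\varepsilon_1,\dots,\varepsilon_m$ are independent. Next, $E\{\varepsilon_{m+1}\mid\varepsilon_1,\dots,\varepsilon_m\}=\gamma_m\varepsilon_1$, and $\varepsilon_1>\Delta$ on $\{\tau>m\}$. The term $j=m$ therefore has the sign of $\gamma_m$, and its modulus is at least
$$|\gamma_m|\,\Delta\Pr\{\varepsilon_1>\Delta\}^m=\exp\{-(m+o(1))\Delta^2/2\},\qquad\Delta\to\infty .$$

On $\{\tau>m+1\}$ we have $\varepsilon_1+\dots+\varepsilon_m+v\varepsilon_{m+1}>(m+v)\Delta$ for every $v\in[0,1]$. Hence $\Pr\{\tau>m+1\}\le\exp(-m'\Delta^2/2)$, where
$$m'=\frac{(m+v)^2}{m+2v\gamma_m+v^2}=m+2v(1-\gamma_m)+O(v^2).$$
Fix $v$ with $m'>m$, and then $s<1$ with $sm'>m$. By (A.3), $\Pr\{\tau>j\}\le\exp(-j\Delta^2/C)$. By Hölder's inequality, $E\{|\varepsilon_{j+1}|;\tau>j\}\le C\Pr\{\tau>j\}^s$. The terms with $j>m$ thus total $O(\exp\{-sm'\Delta^2/2\})$, and the term $j=m$ dominates for large $\Delta$. □

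**PROOF OF THEOREM 4.2.** Here $\mathscr F_k=\sigma(w_i,\ i\le k)$.

(a) By strict convexity $x_k\in\{0,1\}$, so the components of $\hat\theta^k$ are sample means. Since $|\varepsilon_k|\le2$, the difference $\Delta_k=\hat\theta_0^k-\hat\theta_1^k$ lies in $J=[\Delta-4,\Delta+4]$. Let $N_k$ be the number of probes, that is, of visits to $1$, up to time $k$. Then $x_{k+1}=1$ if and only if
$$D_k=\Delta_k-\frac{\alpha_k}{N_k}+\frac{\alpha_k}{k-N_k}<0 .$$
A probe requires $\alpha_k/N_k>\Delta-4$, so $N_k=O(k^a)$. The strong law and the boundedness of the errors then give $\hat\theta_0^k\to\bar\theta_0$. Also $N_k\to\infty$, since otherwise $D_k\to-\infty$. Hence $\liminf\alpha_k/N_k\ge\Delta-4$.

When $x_{k+1}=0$, the ratio $\alpha_k/N_k$ is bounded and
$$k(D_{k+1}-D_k)=\varepsilon_{k+1}-a\alpha_k/N_k+o(1). \tag{6.10}$$
Since $a(\Delta-4)>4$, this eventually lies between two negative constants. For a probe that follows a visit to $0$, we thus have $-C/k\le D_k<0$, and
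$$N_k(D_{k+1}-D_k)=\alpha_k/N_k-\varepsilon_{k+1}+(\hat\theta_1^k-\bar\theta_1)+o(1).$$
Since $\Delta>8$, this eventually lies between two positive constants.

There are arbitrarily late visits to $0$, because $N_k=o(k)$. It follows that, eventually, each probe raises $D_k$ to a positive value of exact order $1/N_k$. The next probe comes after a time of exact order $k/N_k$, which tends to infinity and is $o(k)$. Consequently $D_k\to0$, and $\Delta_k$ varies by $o(1)$ between probes. With $W_k=kD_k$, (6.10) becomes
$$W_{k+1}-W_k=-(a\Delta_k-\varepsilon_{k+1})+o(1). \tag{6.11}$$
The remainder is at most $C(|\hat\theta_0^k-\bar\theta_0|+|D_k|+k^{a-1})$.

(b) Fix $\mu\in aJ$, $x>0$ and $w_0=w$. The sums $X_j=\sum_{i=1}^j(\mu-\varepsilon_i)$ increase by at least $2$ at each step. Let $\nu$ be the first $j$ with $X_j>x$, and put $\Psi(x,\mu,w)=Ew_\nu$. Each $X_j$ has a density bounded by $1/2$, so $\Psi$ is continuous.

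Write $Z_j=\sum_{i=1}^j[\mu-(1+\phi)w_i]$. This is a renewal sequence with nonlattice steps of mean $\mu$, and $X_j=Z_{j-1}+\mu-w_j-\phi w$. For $j\ge2$, the event $\{\nu=j\}$ says that $Z_{j-2}$ lies in an interval of length $\mu-\varepsilon_j$, at bounded distance from $x$. This interval is determined by $x+\phi w$ and by $(w_{j-1},w_j)$, which is independent of $Z_{j-2}$.

By Blackwell's theorem [Feller (1971), Section XI.1], the renewal measure of an interval of length $l$ tends to $l/\mu$ as the interval moves to infinity. Summing over $j$ and using dominated convergence, we get
$$\Psi(x,\mu,w)\to\frac{E\{w_2(\mu-\varepsilon_2)\}}{\mu}=-\frac1{3\mu},\qquad x\to\infty,$$
uniformly in $w\in[-1,1]$.

Let $\lambda>0$. By continuity and the compactness of $aJ$, there is a positive step function $x(\mu)$ such that
$$|\Psi(x,\mu,w)+1/(3\mu)|\le\lambda\quad\text{whenever }x(\mu)\le x\le x(\mu)+\mu+3. \tag{6.12}$$

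(c) Let $t_n$ be the time of the $n$th probe, and put $\mu_n=a\Delta_{t_n}$. Let $\sigma_n$ be the first $k\ge t_n$ with $W_k\le x(\mu_n)+\mu_n+3$. Then $\sigma_n<t_{n+1}\le\sigma_{n+1}$. Since $W_{t_n}\to\infty$, (6.11) shows that $W_{\sigma_n}\ge x(\mu_n)$ for large $n$.

From time $\sigma_n$, the process $W_k$ becomes negative within a bounded number of steps. During these steps it differs from
$$W_{\sigma_n}-\sum_{i=\sigma_n+1}^k(\mu_n-\varepsilon_i)$$
by at most an $\mathscr F_{\sigma_n}$-measurable quantity that tends to zero. The latter sums have bounded conditional densities. So the two processes become negative at the same step with conditional probability tending to one.

Now $\varepsilon_{t_{n+1}}=w_{t_{n+1}}+\phi w_{t_{n+1}-1}$. The first term has conditional mean zero, because $t_{n+1}-1\ge\sigma_n$ is a stopping time. By (6.12),
$$\limsup_n\big|E\{\varepsilon_{t_{n+1}}\mid\mathscr F_{\sigma_n}\}+\phi/(3\mu_n)\big|\le\lambda .$$
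Apply the martingale strong law and let $\lambda\to0$. This gives
$$\Delta_{t_n}=\frac1n\sum_{i\le n}\Gamma(\Delta_{t_i})+o(1),\qquad\Gamma(u)=\Delta+\frac{\phi}{3au}.$$

Since $au>4$ on $J$, the map $\Gamma$ sends $J$ into itself, with Lipschitz constant less than $1/2$. Let $u^*$ be its fixed point. Then $\limsup|\Delta_{t_n}-u^*|\le\frac12\limsup|\Delta_{t_n}-u^*|$, so $\Delta_k\to u^*$. Solving $\Gamma(u^*)=u^*$ gives the stated limit. □

## APPENDIX

**Consequences of E1.** The measure $|P^g(\zeta,\cdot)-\pi|$ has mass at most $2$, and it integrates $V$ to at most $C\rho^gV(\zeta)$. The Cauchy–Schwarz inequality therefore gives
$$|P^gh-\pi h|\le C\rho^{g/2}V^{1/2}\qquad\text{whenever }|h|\le V^{1/2}. \tag{A.1}$$
Taking $h=\psi$, we obtain
$$|E\{\varepsilon_{k+g}\mid\mathscr F_k\}|\le C\rho^{g/2}V_k^{1/2}. \tag{A.2}$$
For $k\le i\le j$, it follows that
$$|E\{\varepsilon_i\varepsilon_j\mid\mathscr F_k\}|\le C\rho^{(j-i)/2}E\{V_i\mid\mathscr F_k\}\le C\rho^{(j-i)/2}V_k .$$
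Summing over $i$ and $j$ gives, for all $g\ge0$ and $K\ge1$,
$$E\{(\varepsilon_{k+g}+\dots+\varepsilon_{k+g+K-1})^2\mid\mathscr F_k\}\le CKV_k. \tag{A.3}$$
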